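# A GLOBAL TURNPIKE THEOREM WITHOUT PATIENCE FOR THE ROBINSON-SOLOW-SRINIVASAN MODEL WITH A SHORT PERIOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the discounted Robinson-Solow-Srinivasan model with any finite number of machine types and an increasing, concave, differentiable felicity function. We assume that the labor costs $a_i$ of the machines and the depreciation rate $d$ satisfy $(1-d)a_i\ge1$, as they do whenever the period is short enough. For every discount factor in $(0,1)$ at which the best machine type is unique, we prove that all optimal programs follow the Stiglitz policy after finitely many periods and converge geometrically to the modified golden-rule stock. No relation between the discount factor and the curvature of the felicity function is needed. Under the same assumptions, the turnpike property is stable under small perturbations of the objective function and slow variation of the discount factor.

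**AMS (MOS) Subject Classification.** 49J99, 91B62.

## 1. INTRODUCTION

Global turnpike theorems for discounted models with several capital goods usually require a patient planner. The discount factor has to exceed a threshold which depends on the curvature of the objective function [3, 11, 13]. In general such a requirement cannot be dropped, since under heavy discounting a concave model can have essentially arbitrary optimal dynamics [2]. In this paper we show that it can be dropped in the model of the choice of technique due to Robinson, Solow and Srinivasan [12, 14, 15], provided that the period is short. This model has many capital goods, investment is irreversible, and machines may be left idle and later returned to use.

We write $xy$ for the inner product of $x,y\in R^n$ and $\|x\|$ for the Euclidean norm. Inequalities between vectors are coordinatewise, $e(i)$ is the $i$th unit vector, $e=(1,\dots,1)$, and $s^+=\max\{s,0\}$.

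There are $n$ types of machines and one unit of labor per period. Building a machine of type $i$ takes $a_i>0$ units of labor. When operated by one unit of labor, it yields $b_i>0$ units of the consumption good. Machines depreciate at the rate $d\in(0,1)$. Put $a=(a_1,\dots,a_n)$, $b=(b_1,\dots,b_n)$, $b^*=\max_ib_i$ and $\theta=1-d$.

A *program* on an interval of integers is a sequence of stocks $x(t)\in R^n_+$ and of machines in use $y(t)\in R^n_+$ such that
$$z(t):=x(t+1)-\theta x(t)\ge0,\qquad y(t)\le x(t),\qquad az(t)+ey(t)\le1.\tag{1.1}$$
Its consumption and its investment are
$$C_t=by(t)\in[0,b^*],\qquad I_t=az(t).$$
The corresponding quantities for a second program $(x',y')$ carry a prime. If $M\ge\max_i(a_id)^{-1}$ and $x(t)\le Me$, then $x(t+1)\le Me$.

The felicity function $w:[0,\infty)\to R$ is continuous, strictly increasing, concave, and differentiable on $(0,\infty)$. We allow $w'(0)=\infty$, and we do not require strict concavity. Let $\rho\in(0,1)$. A program on $[t_0,\infty)$ is *optimal* if it maximizes $\sum_{t\ge t_0}\rho^tw(C_t)$ among the programs with the same stock $x(t_0)$. Optimal programs exist by compactness. A program on the set $Z$ of all integers is *optimal* if its restriction to each $[t_0,\infty)$ is optimal.

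Stiglitz [16] solved the continuous-time model with a linear felicity function. His policy builds only one type of machine. Khan and Mitra [6] developed the discrete-time theory without discounting and showed by examples that this policy need not be optimal. Turnpike theorems for the undiscounted model were obtained in [10, 18]; see also the monograph [20]. Our starting point is the paper of Zaslavski [19], where their stability is established. Theorems 6.4–6.6 of [19] admit discounting as a small perturbation: optimal programs remain within $\epsilon$ of the golden-rule stock if the discount factor is close enough to one, depending on $\epsilon$ and $w$.

Discount factors far from one have been studied in detail for $n=1$ and linear $w$ [7–9]. There the optimal policy is independent of $\rho$ for a range of technologies [7], while for others there are cycles and complicated bifurcations. We know of no earlier global convergence theorem for this model that covers several machine types, nonlinear $w$ and heavy discounting.

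Two of our tools are borrowed. Supporting prices and value losses are classical [5, 11, 17], and were applied to this model in [6]. The description of a putty-clay stock by its total capacity and its total input requirement appears in [1], where it gives an exact reduction if all machines are used. (See [4] for optimal putty-clay growth in continuous time.) With idle machines no such reduction is available, and we work with inequalities for these two aggregates.

The main results are stated in Section 2. Sections 3 and 4 contain auxiliary results, and the proofs are completed in Section 5. Stability is treated in Section 6.

## 2. MAIN RESULTS

Put
$$r=\rho^{-1}-1+d,\qquad c_i=b_i/(1+ra_i),\quad i=1,\dots,n.$$
We use two assumptions.

**(A1)** $(1-d)a_i\ge1$ for all $i$.

**(A2)** There is $\sigma$ such that $c_\sigma>c_i$ for all $i\ne\sigma$.

Assumption (A1) involves neither $\rho$ nor $w$. If a given technology is described with periods of length $h$, then $a_i$ is of order $1/h$ and $d$ is of order $h$, so (A1) holds for all small $h$. Assumption (A2) is the discounted form of the standing assumption of [6, 19]. The *modified golden-rule stock* is
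$$\widehat x=(1+da_\sigma)^{-1}e(\sigma).$$

We say that a program *follows the Stiglitz policy in period $t$* if
$$z_i(t)=0\ \text{ for } i\ne\sigma,\qquad I_t+ey(t)=1,$$
$$y_i(t)=x_i(t)\ \text{ if } b_i>c_\sigma,\qquad y_i(t)=0\ \text{ if } b_i<c_\sigma.$$

**Theorem 2.1.** *Let $\rho\in(0,1)$, and let (A1) and (A2) hold. For each $M>0$ there exist a natural number $L$ and $K>0$ such that every optimal program on $[0,\infty)$ with $x(0)\le Me$ follows the Stiglitz policy in all periods $t\ge L$ and satisfies*
$$\|x(t)-\widehat x\|+\|y(t)-\widehat x\|\le K(1-d)^t\quad\text{for all }t\ge0.$$

We deduce this from the following result, which excludes optimal cycles, chaotic invariant sets and homoclinic excursions.

**Theorem 2.2.** *Let $\rho\in(0,1)$, and let (A1) and (A2) hold. The only bounded optimal program on $Z$ is the stationary program $x(t)=y(t)=\widehat x$.*

**Remark 2.3.** Assumption (A2) is necessary. The proof of Lemma 3.1 shows that each maximizer of $c_i$ gives a stationary optimal program. If the pairs $(a_i,b_i)$ are distinct, then (A2) fails for at most $n-1$ values of $\rho$, because the $1/c_i$ are distinct affine functions of $r$.

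**Remark 2.4.** Some lower bound on the labor costs is also necessary, as is known from [6, 7]. Let $n=1$, let $w$ be linear and let $(2-d)a_1=1$. For small $h$, the program $x(t)=y(t)=\widehat x+(-1)^th$ has zero value loss, so by (3.3) below it is optimal for every $\rho$. We do not know whether (A1) can be weakened to $(2-d)a_i>1$.

The idea of the proof of Theorem 2.2 is as follows. A recurrent nonstationary program would have to pass from a period in which labor has a high shadow value to one in which it has a low shadow value (Section 4). We trace the program backwards from the second period (Section 5). Such a passage turns out to require a surplus of machines more productive than type $\sigma$, although none of these is built at any sufficiently early date. Depreciation makes this impossible for a bounded program.

## 3. SUPPORTING PRICES

In Sections 3–5 we assume (A1) and (A2). Replacing $b$ by $b/c_\sigma$ and $w(C)$ by $w(c_\sigma C)$, we may assume that $c_\sigma=1$. Then
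$$\widehat P_i:=(b_i-1)^+\le ra_i,\quad\text{with equality exactly for } i=\sigma.$$
Put
$$q=\rho\theta,\qquad \xi=\theta-1/a_\sigma,\qquad\beta=b_\sigma/a_\sigma,\qquad\widehat C=b\widehat x,\qquad\widehat\mu=w'(\widehat C).$$
Then $1-q=\rho r$, $0\le\xi<1$ and $\rho\beta+\rho\xi=1$.

For bounded nonnegative sequences $\mu_t$ (prices of consumption) and $\omega_t$ (wages), define
$$P_i(t)=(1-q)\sum_{k\ge0}q^k(b_i\mu_{t+k}-\omega_{t+k})^+.\tag{3.1}$$
Direct substitution shows that every program satisfies
$$\begin{aligned}&P(t)x(t)-\rho P(t+1)x(t+1)-(1-q)(\mu_tC_t-\omega_t)\\&\quad=(1-q)\sum_i\big[(b_i\mu_t-\omega_t)^+x_i(t)-(b_i\mu_t-\omega_t)y_i(t)\big]\\&\qquad+(1-q)\omega_t\big(1-I_t-ey(t)\big)+\rho\sum_i\big(ra_i\omega_t-P_i(t+1)\big)z_i(t).\end{aligned}\tag{3.2}$$

If $\mu_t\equiv\omega_t\equiv1$, then $P(t)=\widehat P$. In this case we denote the quantity (3.2) by $\delta_t$ and call it the *value loss*. It is nonnegative, and it vanishes exactly when the program follows the Stiglitz policy in period $t$. With $E_t=\sum_{k\ge0}\rho^k\delta_{t+k}$ we have
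$$\widehat Px(t)=(1-q)\sum_{k\ge0}\rho^k(C_{t+k}-1)+E_t.\tag{3.3}$$

We use the norm $|x|_*=\max\{|x_\sigma|,\sum_{i\ne\sigma}|x_i|\}$.

**Lemma 3.1.** *If $\delta_t=0$, then*
$$|x(t+1)-\widehat x|_*\le\theta|x(t)-\widehat x|_*,\qquad |y(t)-\widehat x|_*\le|x(t)-\widehat x|_*.$$
*The stationary program is the unique optimal program starting from $\widehat x$.*

*Proof.* Let $\delta_t=0$. Then $y_\sigma(t)=x_\sigma(t)$, $x_i(t+1)=\theta x_i(t)$ for $i\ne\sigma$, and
$$x_\sigma(t+1)-\widehat x_\sigma=\xi(x_\sigma(t)-\widehat x_\sigma)-a_\sigma^{-1}\sum_{i\ne\sigma}y_i(t).$$
Since $\xi\ge0$ and $\xi+a_\sigma^{-1}=\theta$, the two inequalities follow.

The stationary program has zero value loss. By (3.3) and concavity, each program with $x(0)=\widehat x$ satisfies
$$\sum_{t\ge0}\rho^t\big(w(C_t)-w(\widehat C)\big)\le\widehat\mu\sum_{t\ge0}\rho^t(C_t-\widehat C)=-\widehat\mu E_0/(1-q).$$
So the stationary program is optimal. Any optimal program from $\widehat x$ has $E_0=0$ and is therefore stationary. □

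From now on $\mu_t=w'(C_t)$ for the program under consideration.

**Lemma 3.2.** *There is $M_0>0$ with the following property. For each optimal program on $[t_0-1,\infty)$ there are wages $\omega_t\in[0,M_0]$ such that, for all $t\ge t_0$ and all $i$, we have $\mu_t\le M_0$ and*
$$P_i(t+1)\le ra_i\omega_t,\ \text{ with equality if } z_i(t)>0,\tag{3.4}$$
$$y_i(t)=x_i(t)\ \text{ if } b_i\mu_t>\omega_t,\qquad y_i(t)=0\ \text{ if } b_i\mu_t<\omega_t,\tag{3.5}$$
$$I_t+ey(t)=1.\tag{3.6}$$

*Proof.* Let $t_0=0$. Fix $t\ge-1$ and another program starting from $x(t)$ in period $t$. For $h\in(0,1]$ put
$$Q_s(h)=h^{-1}\big[w(C_s+h(C'_s-C_s))-w(C_s)\big].$$
Optimality gives $\sum_{s\ge t}\rho^{s-t}Q_s(h)\le0$. By concavity, $Q_s(h)\ge w(0)-w(b^*)$, and $Q_s(h)$ does not decrease as $h$ decreases. In particular $Q_{t+1}(h)$ is bounded above by a constant that depends only on the model.

Choose the second program so that it builds $(1+a_\sigma)^{-1}$ machines of type $\sigma$ in every period and uses that many from period $t+1$ on. Then $C'_{t+1}=b_\sigma/(1+a_\sigma)$. If $C_{t+1}\le C'_{t+1}/2$, letting $h\to0$ gives a uniform bound on $\mu_{t+1}$. Otherwise $\mu_{t+1}\le w'(C'_{t+1}/2)$. Thus $\mu_s\le\bar\mu$ for all $s\ge0$, where $\bar\mu$ depends only on the model. Monotone convergence now gives
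$$\sum_{s\ge0}\rho^s\mu_sC'_s\le\sum_{s\ge0}\rho^s\mu_sC_s=:V$$
for every program starting from $x(0)$ in period $0$.

Consider the linear problem of maximizing $\sum_{s=0}^T\rho^s\mu_sC'_s$ over these programs. Its value is at most $V$. By linear programming duality there are $\omega_0,\dots,\omega_T\ge0$ such that, with $g_i(s)=(b_i\mu_s-\omega_s)^+$,
$$\rho\sum_{k=0}^{T-s-1}q^kg_i(s+1+k)\le a_i\omega_s,\qquad\sum_{s=0}^T\big(\rho^s\omega_s+q^sg(s)x(0)\big)\le V.$$
Put $M_0=\bar\mu\max_i\max\{1,b_i,b_i/(ra_i)\}$. Replacing $\omega_s$ by $\min\{\omega_s,M_0\}$ does not change $g$ and preserves these inequalities. Letting $T\to\infty$ along a subsequence, we obtain wages for which the inequalities in (3.4) hold and
$$P(0)x(0)\le(1-q)\sum_{s\ge0}\rho^s(\mu_sC_s-\omega_s).$$
Multiply (3.2) by $\rho^t$ and sum over $t\ge0$. All the nonnegative terms on the right must vanish. This gives (3.4) and (3.5), and it gives (3.6) whenever $\omega_t>0$.

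If $\omega_t=0$, then $P(t+1)=0$. For all $s>t$ we then have $\omega_s\ge b^*\mu_s>0$ and $P(s+1)=0$, so $z(s)=0$ and $ey(s)=1$. This is impossible, because $x(s)\to0$. □

A program together with wages having all the properties in Lemma 3.2 throughout its domain, including the bounds by $M_0$, is called a *supported program*. These properties are preserved under pointwise limits. In particular, by a diagonal argument, every optimal program on $Z$ can be supported on $Z$.

For a supported program the quantity (3.2) is zero, so
$$P(t)x(t)=(1-q)\sum_{k\ge0}\rho^k(\mu_{t+k}C_{t+k}-\omega_{t+k}).\tag{3.7}$$
For any other program, evaluated at the same prices, (3.2) is nonnegative. Together with the concavity of $w$, this shows that supported programs are optimal.

With a supported program we associate the price averages
$$A_t=(1-q)\sum_{k\ge0}q^k\mu_{t+k},\qquad B_t=(1-q)\sum_{k\ge0}q^k\omega_{t+k},\qquad H_t=\rho\beta\sum_{k\ge0}(\rho\xi)^kA_{t+1+k}.$$
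They are positive and satisfy
$$A_t=(1-q)\mu_t+qA_{t+1},\quad B_t=(1-q)\omega_t+qB_{t+1},\quad H_t=\rho\beta A_{t+1}+\rho\xi H_{t+1},\tag{3.8}$$
where each right-hand side is a convex combination. The value of labor in machine building is
$$\pi_t=\max_iP_i(t+1)/(ra_i).$$
By (3.4), $\pi_t\le\omega_t$, with equality if $I_t>0$.

Call type $i$ *desirable* if $b_i>1$, and put
$$Y_t=\sum_{b_i>1}b_ix_i(t),\qquad J_t=1-\sum_{b_i>1}x_i(t).$$
Thus $Y_t$ is the capacity of the desirable machines, and $J_t$ is the labor left after operating all of them. Note that $J_t$ may be negative.

**Lemma 3.3.** *A supported program has the following properties.*

*(i) $\pi_t\le\max\{\mu_{t+1},\pi_{t+1}\}$ and $\pi_t\le\sup_{s>t}\mu_s$.*

*(ii) If $I_t=0$, then $\mu_{t+1}\ge\mu_t$. There are arbitrarily large $t$ with $I_t>0$.*

*(iii) If $\omega_t\le\mu_t$, then $C_t\ge Y_t$ and $I_t\le J_t$. If $\omega_t>\mu_t$, then $C_t\le Y_t$ and $I_t\ge J_t$.*

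*(iv) $b_\sigma A_{t+1}-B_{t+1}\le ra_\sigma\omega_t$, $\ B_t\ge\rho\beta A_{t+1}+\rho\xi B_{t+1}$, and $H_t\le B_t$.*

*(v) If $\omega_t\ge B_{t+1}$ and $P_j(t+1)=ra_j\omega_t$, then $b_j\le b_\sigma$.*

*Proof.* (i) Let $m\ge\mu_{t+1}$ and $u=P_i(t+2)/(ra_i)$. Since $u\le\pi_{t+1}\le\omega_{t+1}$,
$$P_i(t+1)/(ra_i)\le f(u):=\rho a_i^{-1}(b_im-u)^++qu.$$
By (A1), both slopes of the piecewise linear function $f$ lie in $[0,q]$. Also $f(m)\le\rho m(r+\theta)=m$. Hence $\pi_t\le m+q(\pi_{t+1}-m)^+$. Taking $m=\mu_{t+1}$ gives the first inequality. Taking $m=\sup_{s>t}\mu_s$ and iterating gives the second.

(ii) If $I_t=0$, then $y(t+1)\le x(t)$. By (3.5) and (3.6),
$$\mu_tC_{t+1}\le\sum_i(b_i\mu_t-\omega_t)^+x_i(t)+\omega_t=\mu_tC_t,$$
so $\mu_{t+1}\ge\mu_t$. If $I_t=0$ for all large $t$, then $x(t)\to0$, contrary to (3.6).

(iii) In the first case all desirable machines are used. In the second case no other machines are used. Now apply (3.6).

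(iv) We have $b_\sigma A_{t+1}-B_{t+1}\le P_\sigma(t+1)\le ra_\sigma\omega_t$. Substitution in (3.8) gives the second inequality. Hence $B_t-H_t\ge\rho\xi(B_{t+1}-H_{t+1})$, and iteration gives the third.

(v) Suppose that $b_j>b_\sigma$. For all $\mu,\omega\ge0$,
$$b_\sigma(b_j\mu-\omega)^+-b_j(b_\sigma\mu-\omega)^+\le(b_j-b_\sigma)\omega.$$
Therefore
$$r\omega_t(b_\sigma a_j-b_ja_\sigma)\le b_\sigma P_j(t+1)-b_jP_\sigma(t+1)\le(b_j-b_\sigma)B_{t+1}\le(b_j-b_\sigma)\omega_t.$$
Since $\omega_t\ge B_{t+1}>0$, this gives $c_\sigma\le c_j$, contrary to (A2). □

**Lemma 3.4.** *There is $\epsilon_0>0$ such that each supported program with $|x(t)-\widehat x|_*\le\epsilon_0$ has $\delta_s=0$ for all $s\ge t$.*

*Proof.* By Lemma 3.1 it suffices to obtain $\delta_t=0$. If no $\epsilon_0$ ensures this, there is a sequence of supported programs on $[0,\infty)$ with $\delta_0>0$ whose initial stocks tend to $\widehat x$. A subsequence converges to a supported program starting from $\widehat x$, which is stationary by Lemma 3.1.

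For the limit, $\mu_t\equiv\widehat\mu$ and $I_t>0$. By Lemma 3.3(i) and (iv), $\omega_t=\pi_t\le\widehat\mu$ and $B_t\ge H_t=\widehat\mu$. Hence $\omega_t\equiv\widehat\mu$ and $P(t)\equiv\widehat\mu\widehat P$.

Far enough along the subsequence we therefore have $P_i(1)<ra_i\omega_0$ for $i\ne\sigma$, and $b_i\mu_0-\omega_0$ has the sign of $b_i-1$ whenever $b_i\ne1$. Then (3.4)–(3.6) give $\delta_0=0$, a contradiction. □

## 4. AUXILIARY RESULTS FOR THEOREM 2.2

Let $\mathcal X$ be the set of bounded supported programs on $Z$, with the topology of pointwise convergence. Its elements satisfy $x_i(t)\le(a_id)^{-1}$, so $\mathcal X$ is compact. The time shift is a homeomorphism of $\mathcal X$, and $\mu_0$, $B_0$, $H_0$ are continuous functions on $\mathcal X$.

**Proposition 4.1.** *Every nonempty closed shift-invariant subset of $\mathcal X$ contains an element with $x(0)=\widehat x$.*

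We assume that the proposition is false until its proof is completed in Section 5. By Zorn's lemma there is then a minimal nonempty closed invariant set $\mathcal K$ containing no element with $x(0)=\widehat x$. By minimality, both the forward and the backward shifts of each element of $\mathcal K$ are dense in $\mathcal K$. Moreover,
$$E_t>0\quad\text{for every element of }\mathcal K\text{ and every }t.\tag{4.1}$$
Indeed, $E_t=0$ would imply $x(s)\to\widehat x$ by Lemma 3.1.

Given a *level* $\lambda>0$, let $\bar C$ be a maximizer of $w(C)-\lambda C$ on $[0,b^*]$. By concavity,
$$(\mu_t-\lambda)(C_t-\bar C)\le0.\tag{4.2}$$
Put
$$\kappa=\bar C/\widehat C,\qquad\bar J=d\bar C/\beta=d\kappa/(1-\xi).$$
We have $\kappa\le1$ if $\lambda>\widehat\mu$, and $\kappa\ge1$ if $\lambda<\widehat\mu$. If $\lambda=\widehat\mu$, we may take $\kappa=1$.

A tilde denotes subtraction of $\lambda$, so that $\tilde\mu_t=\mu_t-\lambda$, $\tilde A_t=A_t-\lambda$, and so on. Relations (3.8) and Lemma 3.3(iv) remain true with tildes, since $b_\sigma-1=ra_\sigma$. They give
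$$qb_\sigma\tilde A_{t+1}\le\tilde B_t+\rho r(\theta a_\sigma-1)\tilde\omega_t.$$
Thus, by (A1),
$$\tilde\omega_t\le0\quad\Longrightarrow\quad qb_\sigma\tilde A_{t+1}\le\tilde B_t.\tag{4.3}$$
Finally, set $S_t=d\sum_{k\ge1}\rho^k(\bar C\tilde A_{t+k}-\tilde B_{t+k})$, so that
$$S_t=\rho d(\bar C\tilde A_{t+1}-\tilde B_{t+1})+\rho S_{t+1}.\tag{4.4}$$

**Lemma 4.2.** *For every level, every element of $\mathcal K$ and every $t$,*
$$\tilde A_t(Y_t-\bar C)+\tilde B_tJ_t<S_t,\tag{4.5}$$
$$q\tilde A_{t+1}(Y_t-\bar C)+q\tilde B_{t+1}J_t+(1-q)\tilde\omega_tI_t<S_t.\tag{4.6}$$
*If $\tilde\omega_t\le0<\tilde\mu_t$, then*
$$Y_t\le\bar C,\qquad J_t\ge0,\qquad q\tilde A_{t+1}(Y_t-\bar C)+\tilde B_tJ_t<S_t.\tag{4.7}$$
*For both $G=\tilde B$ and $G=\tilde H$,*
$$S_t\le\bar JG_t+d\sum_{k\ge1}\rho^k(\kappa G_{t+k}-\tilde B_{t+k}).\tag{4.8}$$

*Proof.* By (3.7), (3.3) and (4.2),
$$(P(t)-\lambda\widehat P)x(t)+\lambda E_t\le(1-q)\sum_{k\ge0}\rho^k(\bar C\tilde\mu_{t+k}-\tilde\omega_{t+k}).$$
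By (3.8), $(1-q)\sum_{k\ge0}\rho^k\tilde\mu_{t+k}=\tilde A_t+d\sum_{k\ge1}\rho^k\tilde A_{t+k}$, and similarly for $\tilde\omega$ and $\tilde B$. Using (4.1), we obtain
$$(P(t)-\lambda\widehat P)x(t)-\bar C\tilde A_t+\tilde B_t<S_t.\tag{4.9}$$
The number $P_i(t)-\lambda\widehat P_i$ is at least $b_i\tilde A_t-\tilde B_t$ for desirable types, and it is nonnegative for the others. This proves (4.5).

Next apply (4.9) in period $t+1$, where $x(t+1)=\theta x(t)+z(t)$. By (3.4) and $\widehat P\le ra$, we have $(P(t+1)-\lambda\widehat P)z(t)\ge r\tilde\omega_tI_t$. Hence
$$\theta\big[\tilde A_{t+1}Y_t-\tilde B_{t+1}(1-J_t)\big]+r\tilde\omega_tI_t-\bar C\tilde A_{t+1}+\tilde B_{t+1}<S_{t+1}.$$
Together with (4.4), this gives (4.6).

If $\tilde\omega_t\le0<\tilde\mu_t$, then $Y_t\le C_t\le\bar C$ and $0\le I_t\le J_t$ by Lemma 3.3(iii) and (4.2). So $\tilde\omega_tI_t\ge\tilde\omega_tJ_t$, and (4.7) follows from (4.6).

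Both choices of $G$ satisfy $\rho\beta\tilde A_{t+k}\le G_{t+k-1}-\rho\xi G_{t+k}$. Multiplying by $\rho^{k-1}$ and summing gives
$$\beta\sum_{k\ge1}\rho^k\tilde A_{t+k}\le G_t+(1-\xi)\sum_{k\ge1}\rho^kG_{t+k}.$$
Multiplication by $\bar J$ yields (4.8). □

Let $\mu^*$ and $H^*$ be the maxima of $\mu_0$ and $H_0$ on $\mathcal K$, and let $B_*$ be the minimum of $B_0$ on $\mathcal K$.

**Lemma 4.3.** $B_*<\mu^*$.

*Proof.* Assume the contrary and take $\lambda=\mu^*$. Then $\tilde A_t\le0\le\tilde B_t$ throughout $\mathcal K$. Choose an element and a period with $\mu_t=\lambda$. By Lemma 3.3(ii) we may suppose that $I_t>0$. Lemma 3.3(i) gives $\omega_t=\pi_t\le\mu_t$, so $Y_t\le C_t$ and $J_t\ge0$.

We may take $\bar C=C_t$. The left-hand side of (4.5) is then nonnegative, while $S_t\le0$. This is a contradiction. □

**Lemma 4.4.** $B_*<\min\{\widehat\mu,H^*\}$.

*Proof.* Assume the contrary and take $\lambda=B_*$. Choose an element with $\tilde B_0=0$. It has $\tilde B_t\ge0$ for all $t$.

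If $\lambda\ge\widehat\mu$, use (4.8) with $\kappa\le1$ and $G=\tilde B$. Otherwise $\lambda\ge H^*$, and we use (4.8) with $G=\tilde H\le0$. In both cases $S_0\le0$. Since $\tilde B_1\ge0=\tilde B_0$, we have $\tilde\pi_0\le\tilde\omega_0\le0$. By (4.3), $\tilde A_1\le0$.

By Lemma 4.3 and the density of the backward shifts, there is a largest $t\le0$ with $\tilde\mu_t>0$. Backward induction from $0$ to $t$, using (3.8), Lemma 3.3(i) and (4.4), gives
$$\tilde A_{t+1}\le0,\qquad\tilde\pi_t\le0,\qquad S_t\le0.$$
Also $\tilde\omega_t\le0$. For $t=0$ this was shown above. For $t<0$ we have $\mu_t>\mu_{t+1}$, so $I_t>0$ by Lemma 3.3(ii), and $\omega_t=\pi_t$.

Thus (4.7) applies. The left-hand side of its last inequality is nonnegative, which contradicts $S_t\le0$. □

## 5. PROOFS OF THEOREMS 2.1 AND 2.2

We continue to work with $\mathcal K$, and we now fix the level
$$\lambda=\min\{\widehat\mu,H^*\}.$$
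If $\lambda=\widehat\mu$, take $\kappa=1$. Otherwise $\kappa\ge1$ and $\tilde H_t\le0$ for all $t$. In both cases $\kappa\tilde H_t\le\tilde H_t\le\tilde B_t$, so (4.8) and the definition of $\bar J$ give
$$S_t\le\bar J\tilde H_t\le\bar J\tilde B_t,\qquad\bar J\ge d.\tag{5.1}$$

Fix an element of $\mathcal K$ with $H_0=H^*$. Then
$$\tilde B_0\ge\tilde H_0\ge0.\tag{5.2}$$
By Lemma 4.4 and the density of the forward shifts, $\tilde B_t<0$ for some $t>0$. Let $T\ge t$ be the first period with $\tilde\omega_T<0$. By (3.8),
$$\tilde\omega_T<0,\qquad\tilde B_T<0.\tag{5.3}$$

The surplus of highly productive machines is measured by
$$D_t=Y_t-\bar C+b_\sigma(J_t-\bar J)=\sum_{b_i>1}(b_i-b_\sigma)x_i(t)-(\kappa-1)b_\sigma.\tag{5.4}$$
Since $\kappa\ge1$, relation (3.4) and Lemma 3.3(v) show that
$$\omega_t\ge B_{t+1}\quad\Longrightarrow\quad D_{t+1}\le\theta D_t.\tag{5.5}$$

We distinguish three classes of periods $t$.

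- *Class 1:* $\tilde\mu_t\le0$, $\ \tilde\pi_t\le0$, $\ \tilde A_{t+1}<0$, $\ \tilde H_t<0$.
- *Class 2:* $\tilde\mu_t>0$, $\ \omega_t\le\mu_t$, $\ D_t>0$, $\ \tilde B_t<0$.
- *Class 3:* $\tilde\mu_t>0$, $\ \omega_t\le\mu_t$, $\ D_t>0$, $\ 0\le\tilde B_t<\tilde A_t$.

We will show that every period $t\le T$ belongs to one of them.

**Lemma 5.1.** *If $\tilde\omega_t\le0$, $\tilde A_{t+1}<0$ and $\tilde H_t<0$, then $t$ is in class 1 or 2. In particular, this is so if $\tilde\omega_t\le0$ and $\tilde B_t<0$.*

*Proof.* If $\tilde\mu_t\le0$, then $t$ is in class 1. Let $\tilde\mu_t>0$. By (4.7) and (5.1),
$$q\tilde A_{t+1}(Y_t-\bar C)+\tilde B_tJ_t<\bar J\tilde H_t<0.$$
The first term is nonnegative and $J_t\ge0$, so $\tilde B_t<0$. Since $\tilde H_t\le\tilde B_t$, we also have
$$q\tilde A_{t+1}(Y_t-\bar C)+\tilde B_t(J_t-\bar J)<0.$$
Hence $J_t>\bar J$. Now (4.3) gives $q\tilde A_{t+1}D_t<0$. So $D_t>0$, and $t$ is in class 2.

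The last assertion follows from (4.3) and $\tilde H_t\le\tilde B_t$. □

The next lemma rules out idle desirable machines at the critical step. Its proof has to allow for machines which are built long before they are first used.

**Lemma 5.2.** *Let $t<T$. Suppose that each of the periods $t+1,\dots,T$ belongs to one of the classes, that $t+1$ is in class 2 or 3, and that*
$$\tilde\omega_t>0,\qquad\omega_t\ge B_{t+1}.\tag{5.6}$$
*Then $D_t>0$ and $\omega_t\le\mu_t$.*

*Proof.* The first assertion follows from (5.5). Assume that $\omega_t>\mu_t$.

Since $Y_{t+1}\le C_{t+1}\le\bar C$ and $D_{t+1}>0$, we have $J_{t+1}>\bar J\ge d$. But $J_{t+1}\le d+\theta J_t$, so $J_t>0$. By Lemma 3.3(iii), $I_t>0$ and $C_t\le Y_t$. In particular the set
$$\mathcal N=\{i:\ P_i(t+1)=ra_i\omega_t\}$$
is nonempty. Choose $j\in\mathcal N$ with the least $b_j$. By Lemma 3.3(v),
$$b_j\le b_i\le b_\sigma\quad\text{for all } i\in\mathcal N.$$
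As $P_j(t+1)>0$, there is a first period $\tau>t$ with $b_j\mu_\tau>\omega_\tau$.

*Step 1. The given program on $[t,\tau]$.* Let $t\le s<\tau$. By the choice of $\tau$, we have $P_j(t+1)=q^{s-t}P_j(s+1)$. Hence
$$\omega_s\ge\pi_s\ge q^{t-s}\omega_t\ge\omega_t>\lambda.\tag{5.7}$$
If $z_i(s)>0$, then
$$P_i(t+1)\ge q^{s-t}P_i(s+1)=q^{s-t}ra_i\omega_s\ge ra_i\omega_t.$$
So only types in $\mathcal N$ are built in the periods $t,\dots,\tau-1$. Also $\tau\le T$, by (5.3) and (5.7).

Let $t<s\le\tau$. Lemma 3.3(i) and (5.7) give $\max\{\mu_s,\pi_s\}\ge\omega_t>\lambda$, so $s$ is in class 2 or 3. Then $\mu_s\ge\omega_s\ge\pi_s$, and consequently $\mu_s\ge\omega_t>\max\{\mu_t,\lambda\}$. It follows that
$$D_s>0,\qquad C_s\le\min\{C_t,\bar C\}\le\min\{Y_t,\bar C\}\qquad(t<s\le\tau).\tag{5.8}$$

*Step 2. A comparison program.* Start from $x'(t)=x(t)$. In each period use all desirable machines and no others, and let the remaining labor build type $\sigma$. This is feasible, because $J'_t>0$ and $J'_{s+1}=d+\xi J'_s$.

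Define $D'_s$ by (5.4). The given program builds no type with $b_i>b_\sigma$ in the periods $t,\dots,\tau-1$, so $D'_s\ge D_s>0$ for $t\le s\le\tau$. For $t\le s<\tau$ we obtain
$$Y'_{s+1}-\bar C=\theta(Y'_s-\bar C)+\beta(J'_s-\bar J)=\xi(Y'_s-\bar C)+D'_s/a_\sigma>\min\{Y'_s-\bar C,0\}.$$
By induction and (5.8),
$$C'_t=Y_t\ge C_t,\qquad C'_s=Y'_s>\min\{Y_t,\bar C\}\ge C_s\quad(t<s\le\tau).\tag{5.9}$$

*Step 3. The terminal stocks.* Put
$$u=x(\tau)-\theta^{\tau-t}x(t),\qquad u'=x'(\tau)-\theta^{\tau-t}x(t).$$
The vector $u\ge0$ is supported on $\mathcal N$, and $u'$ is a multiple of $e(\sigma)$. In period $\tau$ the given program uses all desirable machines, since $\omega_\tau\le\mu_\tau$. It also uses all machines of the types in $\mathcal N$, since $b_j\mu_\tau>\omega_\tau$. Therefore
$$\theta^{\tau-t}Y_t+bu\le C_\tau<Y'_\tau=\theta^{\tau-t}Y_t+bu'.$$
By (3.1), the ratio $P_i(\tau)/b_i$ is a nondecreasing function of $b_i$, and $P_\sigma(\tau)\ge P_j(\tau)>0$. Hence
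$$P(\tau)u\le b_\sigma^{-1}P_\sigma(\tau)\,bu<b_\sigma^{-1}P_\sigma(\tau)\,bu'=P(\tau)u'.\tag{5.10}$$

At the prices of the given program, (3.2) is zero for that program and nonnegative for the comparison program. Subtracting and summing, we get
$$(1-q)\sum_{s=t}^{\tau-1}\rho^{s-t}\mu_s(C'_s-C_s)+\rho^{\tau-t}P(\tau)(u'-u)\le0.$$
This contradicts (5.9) and (5.10). □

**Lemma 5.3.** *Every period $t\le T$ belongs to one of the three classes. If $t<T$ and $t+1$ is in class 3, then $t$ is in class 3 and $D_{t+1}\le\theta D_t$.*

*Proof.* We use backward induction. Period $T$ is in class 1 or 2 by (5.3) and Lemma 5.1. Suppose that the periods $t+1,\dots,T$ have been classified.

*Case 1: $t+1$ is in class 1.* By (3.8) and Lemma 3.3(i), we have $\tilde A_{t+1}<0$, $\tilde H_t<0$ and $\tilde\pi_t\le0$. If $\tilde\mu_t\le0$, then $t$ is in class 1. Otherwise $\mu_t>\mu_{t+1}$, so $I_t>0$ and $\tilde\omega_t=\tilde\pi_t\le0$. Then Lemma 5.1 applies.

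*Case 2: $t+1$ is in class 2.* If $\tilde\omega_t\le0$, then $\tilde B_t<0$, and Lemma 5.1 applies. Let $\tilde\omega_t>0$. Then (5.6) holds, and Lemma 5.2 gives $D_t>0$ and $\mu_t\ge\omega_t>\lambda$. In particular $Y_t\le\bar C$. So $t$ is in class 2 or 3 unless
$$\tilde B_t\ge0\quad\text{and}\quad\tilde A_t\le\tilde B_t.$$

Assume these two inequalities and put $F=Y_t-\bar C+J_t$. By (4.5) and (5.1), $\tilde B_tF<\bar J\tilde B_t$. Hence $F<\bar J$.

On the other hand, $\mu_t\ge\omega_t$ and (3.8) give $\tilde A_{t+1}\le\tilde B_{t+1}$. Since also $\tilde H_{t+1}\le\tilde B_{t+1}$, we get $\tilde H_t\le\tilde B_{t+1}<0$. Now (4.6) and (5.1) give $q\tilde B_{t+1}F<\bar J\tilde B_{t+1}$. Thus $qF>\bar J>0$, which contradicts $F<\bar J$.

*Case 3: $t+1$ is in class 3.* By Lemma 3.3(iv),
$$ra_\sigma\tilde\omega_t\ge b_\sigma\tilde A_{t+1}-\tilde B_{t+1}>ra_\sigma\tilde B_{t+1}\ge0.$$
So (5.6) holds, and Lemma 5.2 gives $D_t>0$ and $\mu_t\ge\omega_t>\lambda$. By (3.8), $0\le\tilde B_t<\tilde A_t$. Thus $t$ is in class 3, and $D_{t+1}\le\theta D_t$ by (5.5). □

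*Proof of Proposition 4.1.* By (5.2), period $0$ is in neither class 1 nor class 2. By Lemma 5.3, all periods $t\le0$ are in class 3, and $D_t\ge\theta^tD_0$ with $D_0>0$. Hence $D_t\to\infty$ as $t\to-\infty$. This contradicts the boundedness of the program. □

*Proof of Theorem 2.2.* The stationary program is optimal by Lemma 3.1. Any bounded optimal program on $Z$, equipped with supporting wages, is an element of $\mathcal X$. The limit points of its backward shifts form a nonempty closed invariant set. By Proposition 4.1 there are $t_k\to-\infty$ with $x(t_k)\to\widehat x$.

Lemma 3.4 now gives $\delta_t=0$ for all $t$. By Lemma 3.1,
$$|y(t)-\widehat x|_*\le|x(t)-\widehat x|_*\le|x(t_k)-\widehat x|_*\quad\text{whenever } t_k\le t.$$
Letting $k\to\infty$ completes the proof. □

*Proof of Theorem 2.1.* The programs in question are uniformly bounded, and they are supported on $[1,\infty)$ by Lemma 3.2. We claim that there is $L\ge1$ such that all of them satisfy $|x(L)-\widehat x|_*\le\epsilon_0$.

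Otherwise, for each $k\ge1$ one of them has $|x(k)-\widehat x|_*>\epsilon_0$. Move period $k$ to the origin and pass to a convergent subsequence. The limit belongs to $\mathcal X$, so it is optimal, and it has $x(0)\ne\widehat x$. This contradicts Theorem 2.2.

By Lemma 3.4, $\delta_t=0$ for all $t\ge L$. The estimate follows from Lemma 3.1 and uniform boundedness. □

## 6. STABILITY RESULTS

The following theorem extends the stability phenomenon of [19] to discount factors which need not be close to one. The perturbed objective functions may depend on time, and they need not be concave or continuous.

**Theorem 6.1.** *Assume (A1). Let $0<\rho_-\le\rho_+<1$, and suppose that (A2) holds with the same $\sigma$ for all $\rho\in[\rho_-,\rho_+]$. Let $M,\epsilon>0$ and $\Gamma\in(0,1)$. Then there exist a natural number $L$ and $\gamma>0$ with the following property.*

*Let $T>2L$ be an integer, let $v\in R^n_+$ satisfy $av\le\Gamma/d$, and suppose that:*

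*(a) the functions $w_0,\dots,w_{T-1}:R^n_+\to R$ satisfy $|w_t(y)-w(by)|\le\gamma$ whenever $ey\le1$;*

*(b) the numbers $\alpha_0,\dots,\alpha_{T-1}$ are positive, the ratios $\alpha_{t+1}/\alpha_t$ lie in $[\rho_-,\rho_+]$, and consecutive ratios differ by at most $\gamma$;*

*(c) $(x,y)$ is a program on $[0,T]$ with $x(0)\le Me$ and $x(T)\ge v$, and*
$$\sum_{t=\tau}^{T-1}\alpha_tw_t(y(t))\ge\sum_{t=\tau}^{T-1}\alpha_tw_t(y'(t))-\gamma\alpha_\tau$$
*for each $\tau\in\{0,\dots,T-1\}$ and each program $(x',y')$ on $[\tau,T]$ with $x'(\tau)=x(\tau)$ and $x'(T)\ge v$.*

*Then*
$$\|x(t)-\widehat x\|\le\epsilon,\qquad\|y(t)-\widehat x\|\le\epsilon\tag{6.1}$$
*for $t=L,\dots,T-L$. If $\|x(0)-\widehat x\|\le\gamma$, then (6.1) holds for $t=0,\dots,T-L$.*

Exact solutions of the perturbed problem satisfy the inequality in (c). The choice $v=0$ gives the problem with a free terminal stock.

*Proof.* Assume the contrary. For each natural number $k$, take a counterexample $(x^k,y^k)$ with $L=k$ and $\gamma=1/k$, with horizon $T_k$ and terminal bound $v^k$. Thus (6.1) fails in some period $t_k\le T_k-k$, and either $t_k\ge k$ or $\|x^k(0)-\widehat x\|\le1/k$.

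After passing to a subsequence, we are in one of two cases. In the first, $t_k\to\infty$, and we move period $t_k$ to the origin. In the second, $t_k$ is constant and $x^k(0)\to\widehat x$.

Passing to a further subsequence, we may assume that the programs converge pointwise to a bounded program $(x,y)$. It is defined on $Z$ in the first case. In the second it is defined on $[0,\infty)$ and starts from $\widehat x$. In both cases it differs from the stationary program at $\widehat x$. By (b), we may also assume that in each fixed period the ratios of the weights converge to one and the same $\rho\in[\rho_-,\rho_+]$. It suffices to show that $(x,y)$ is optimal for this $\rho$, since that contradicts Theorem 2.2 in the first case and Lemma 3.1 in the second.

Fix a period $\tau$, a natural number $N$, and a program $(x',y')$ on $[\tau,\infty)$ with $x'(\tau)=x(\tau)$. Define a program $(\check x^k,\check y^k)$ starting from $x^k(\tau)$ as follows. In the periods $\tau\le t<\tau+N$ it builds $z'(t)$ and uses
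$$\check y^k_i(t)=\min\{y'_i(t),\check x^k_i(t)\}.$$
In later periods it uses no machines and builds $d\Gamma^{-1}v^k$. This is feasible, since $av^k\le\Gamma/d$.

After $m$ periods of the second kind, its stock is at least $(1-\theta^m)\Gamma^{-1}v^k$. The number of such periods tends to infinity with $k$, so the terminal constraint holds for large $k$. Moreover, $\check y^k(t)\to y'(t)$ for $\tau\le t<\tau+N$.

Apply (c) to this program, divide by the weight of period $\tau$, and let $k\to\infty$. By (a) and (b),
$$\sum_{t=\tau}^{\tau+N-1}\rho^{t-\tau}\big(w(C'_t)-w(C_t)\big)\le\frac{\rho_+^N}{1-\rho_+}\big(w(b^*)-w(0)\big).$$
Letting $N\to\infty$, we conclude that $(x,y)$ is optimal. □

## REFERENCES

[1] A. Atkeson and P.J. Kehoe, Models of energy use: putty-putty versus putty-clay, *American Economic Review*, 89: 1028–1043, 1999.

[2] M. Boldrin and L. Montrucchio, On the indeterminacy of capital accumulation paths, *J. Econom. Theory*, 40: 26–39, 1986.

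[3] D. Cass and K. Shell, The structure and stability of competitive dynamical systems, *J. Econom. Theory*, 12: 31–70, 1976.

[4] D. Cass and J.E. Stiglitz, The implications of alternative saving and expectations hypotheses for choices of technique and patterns of growth, *J. Political Economy*, 77: 586–627, 1969.

[5] D. Gale, On optimal development in a multi-sector economy, *Review of Economic Studies*, 34: 1–18, 1967.

[6] M. Ali Khan and T. Mitra, On choice of technique in the Robinson-Solow-Srinivasan model, *International Journal of Economic Theory*, 1: 83–110, 2005.

[7] M. Ali Khan and T. Mitra, Discounted optimal growth in the two-sector RSS model: a geometric investigation, *Adv. Math. Econ.*, 8: 349–381, 2006.

[8] M. Ali Khan and T. Mitra, Optimal growth under discounting in the two-sector Robinson-Solow-Srinivasan model: a dynamic programming approach, *J. Difference Equ. Appl.*, 13: 151–168, 2007.

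[9] M. Ali Khan and T. Mitra, Impatience and dynamic optimal behavior: a bifurcation analysis of the Robinson-Solow-Srinivasan model, *Nonlinear Analysis*, 75: 1400–1418, 2012.

[10] M. Ali Khan and A.J. Zaslavski, On two classical turnpike results for the Robinson-Solow-Srinivasan model, *Adv. Math. Econ.*, 13: 47–97, 2010.

[11] L.W. McKenzie, Optimal economic growth, turnpike theorems and comparative dynamics, *Handbook of Mathematical Economics*, Vol. III, North-Holland, Amsterdam, 1281–1355, 1986.

[12] J. Robinson, *Exercises in Economic Analysis*, Macmillan, London, 1960.

[13] J.A. Scheinkman, On optimal steady states of $n$-sector growth models when utility is discounted, *J. Econom. Theory*, 12: 11–30, 1976.

[14] R.M. Solow, Substitution and fixed proportions in the theory of capital, *Review of Economic Studies*, 29: 207–218, 1962.

[15] T.N. Srinivasan, Investment criteria and choice of techniques of production, *Yale Economic Essays*, 1962.

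[16] J.E. Stiglitz, A note on technical choice under full employment in a socialist economy, *Economic Journal*, 78: 603–609, 1968.

[17] M.L. Weitzman, Duality theory for infinite horizon convex models, *Management Science*, 19: 783–789, 1973.

[18] A.J. Zaslavski, Optimal programs in the RSS model, *International Journal of Economic Theory*, 1: 151–165, 2005.

[19] A.J. Zaslavski, Stability of a turnpike phenomenon for the Robinson-Solow-Srinivasan model, *Dynamic Systems and Applications*, 20: 25–44, 2011.

[20] A.J. Zaslavski, *Turnpike Theory for the Robinson-Solow-Srinivasan Model*, Springer, Cham, 2020.
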